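\documentclass[10pt]{article}
\usepackage[a4paper,hmargin=27mm,vmargin=22mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Fw}{F_{\mathrm{weighted}}(2,2,3)}
\newcommand{\T}{\mathcal T_3}
\title{An explicit upper bound for three-point weighted selection\\
and the sharp constant for equal residual norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle
\begin{abstract}
We show that $\Fw\le43/25=1.72$ for least-squares regression with two
inputs and two outputs. The previous bound was $11/6-\varepsilon_0$ with an
unspecified $\varepsilon_0>0$, and the conjectured value is $13/8=1.625$.
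The proof starts from an atom of least residual norm and tilts the fit away
from it, which gives $\T\le18E/25$ for all residual frames. For frames with
equal residual norms we prove the conjectured inequality $\T\le5E/8$. It
improves to $\T\le E/2$ once three input directions occur, by a directed
triangle argument. Both equal-norm constants are sharp. The conjecture for
unequal norms is not settled here.
\end{abstract}

\section{Problem and result}
Hanneke, Moran, Shlimovich and Yehudayoff~\cite{open,erms} asked how well
least squares can do when it is trained on a few reweighted examples.
For two inputs, two outputs and three examples, Zhang~\cite{zhang} proved
$13/8\le\Fw\le15/8$ and conjectured that the lower bound is exact.
Volkov~\cite{volkov} lowered the upper bound to $11/6-\varepsilon_0$,
where $\varepsilon_0>0$ comes from compactness. Residual frames,
interpolation hulls and the star of an anchor atom are due to Zhang, and we
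write them in Volkov's real notation. Both earlier upper bounds use only
fits that interpolate the anchor. Our gain comes from the rest of each hull.

Let $D=((x_i,y_i))_{i=1}^N$ be a dataset in $\R^2\times\R^2$, with loss
$L_D(W)=N^{-1}\sum_i\|Wx_i-y_i\|^2$ and minimum $L_D^*$. A probability vector
$c$ selects the minimizer $\widehat W_c$ of $\sum_ic_i\|Wx_i-y_i\|^2$ that has
least Frobenius norm. Reading $0/0$ as $1$ and any other division by zero
as $+\infty$, set
\[
 \Fw=\sup_D\frac{\inf_{|\supp c|\le3}L_D(\widehat W_c)}{L_D^*}.
\]
A \emph{residual frame} consists of finitely many atoms
$(u_i,w_i)\in\R^2\times\R^2$ and weights $p_i>0$ such that
\begin{equation}\label{frame}
 \sum_ip_i=1,\quad\|u_i\|^2=2,\quad
 \sum_ip_iu_iu_i^\top=I_2,\quad\sum_ip_iw_iu_i^\top=0.
\end{equation}
Its energy is $E=\sum_ip_i\|w_i\|^2$, and its \emph{directions} are the lines
$\R u_i$. Two atoms of different directions have a unique interpolator
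$G_{ij}\in\R^{2\times2}$, which sends $u_i$ to $w_i$ and $u_j$ to $w_j$. The
\emph{hull} of a set of atoms is the convex hull of the interpolators of its
pairs. Let $\T$ be the least value of $\|G\|_F^2$ over all hulls of at most
three atoms. In these terms Zhang's conjecture reads $\T\le5E/8$.

\begin{theorem}\label{main}
Every residual frame satisfies $\T\le\frac{18}{25}E$. Hence
$13/8\le\Fw\le43/25$.
\end{theorem}

This removes more than half of the interval $[13/8,11/6]$. Zhang verified the
conjecture for some special classes, including frames with two directions.
In the bounds of \cite{zhang,volkov} the critical frames have equal residual
norms, and for these we obtain the exact answer.

\begin{theorem}\label{equal}
If $\|w_i\|^2=E$ for all $i$, then $\T\le5E/8$. If in addition the frame has
at least three directions, then $\T\le E/2$. Both bounds are attained.
\end{theorem}

\section{Tilted selection from a centered triangle}
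In this section and the next, suppose for a contradiction that
\begin{equation}\label{contra}
 \T>\tfrac{18}{25}E.
\end{equation}
Take as anchor an atom, numbered $0$, that minimizes $\|w_i\|$. Rotate the
inputs so that $u_0=(\sqrt2,0)^\top$, and put
\[
 a=w_0/\sqrt2,\qquad s=\|a\|^2\le E/2,\qquad r=\T-s>0.
\]
The \emph{star} consists of the atoms $j$ for which $u_j=(u_{j1},u_{j2})^\top$
has $u_{j2}\ne0$. For them define
\[
 P_j=p_ju_{j2}^2,\qquad \tau_j=\frac{u_{j1}}{u_{j2}},\qquad
 \xi_j=\frac{w_j-u_{j1}a}{u_{j2}}.
\]
By \eqref{frame}, $\sum_jP_j=1$ and $\sum_jP_j\xi_j=0$. Listing matrices by
their columns, we have
\begin{equation}\label{interp}
 G_{0j}=[\,a,\ \xi_j\,],\qquad
 G_{jk}=\left[\,a+\frac{\xi_j-\xi_k}{\tau_j-\tau_k},\
 \frac{\tau_j\xi_k-\tau_k\xi_j}{\tau_j-\tau_k}\,\right]\quad(\tau_j\ne\tau_k).
\end{equation}

Call a probability vector $q$ on the star \emph{centered} if
$\sum_jq_j\xi_j=0$. We track four linear functions of $q$:
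\[
 X=\sum_jq_j\|\xi_j\|^2,\qquad v=\sum_jq_j\tau_j^2,\qquad
 \gamma=-\sum_jq_j\tau_j\,a^\top\xi_j,\qquad f=X-2\gamma-s.
\]
The choice of anchor gives $f\ge0$, because
\begin{equation}\label{excess}
 \|\xi_j\|^2+2\tau_ja^\top\xi_j-s
 =\|\xi_j+\tau_ja\|^2-s(1+\tau_j^2)=\frac{\|w_j\|^2-2s}{u_{j2}^2}\ge0.
\end{equation}
A \emph{centered triangle} is a centered $q$ whose support consists of three
affinely independent points $\xi_j$. The next lemma is the usual support
reduction, used in the same way in \cite{zhang,volkov}.

\begin{lemma}\label{select}
For any $\mu_1,\mu_2,\mu_3\ge0$, some centered triangle satisfies
\[
 \mu_1f+\mu_2v+\mu_3X\le\mu_1(E-2s)+\mu_2+\mu_3(E+s).
\]
\end{lemma}
\begin{proof}
At $q=P$, the quantities $f,v,X$ are the sums over the star of
\[
 p_j(\|w_j\|^2-2s),\qquad p_ju_{j1}^2,\qquad p_j\|w_j-u_{j1}a\|^2.
\]
These terms are nonnegative for every atom of the frame, and by
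\eqref{frame} their sums over all atoms are $E-2s$, $1$ and $E+s$. So the
inequality holds at $P$. By linearity it holds at some vertex of the polytope
of centered vectors. The support of a vertex is affinely independent. If it
had at most two points, then \eqref{interp} would place $[a,0]$ in a hull of at
most three atoms, contrary to $\T>s$.
\end{proof}

Fix a centered triangle, with atoms $1,2,3$. For $\{j,k,l\}=\{1,2,3\}$ put
$m_l=q_j+q_k$, $\pi_l=q_jq_k/m_l$, and
\[
 X_l=\pi_l\|\xi_j-\xi_k\|^2,\qquad v_l=\pi_l(\tau_j-\tau_k)^2,\qquad
 \gamma_l=-\pi_l(\tau_j-\tau_k)\,a^\top(\xi_j-\xi_k).
\]
The pairwise formula for a covariance and Cauchy--Schwarz give
\begin{equation}\label{sums}
 \sum_lm_l=2,\quad\sum_lm_lX_l=X,\quad\sum_lm_l\gamma_l=\gamma,\quad
 \sum_lm_lv_l\le v,\qquad \gamma_l^2\le s\,v_lX_l.
\end{equation}
Finally let $M=\max_{j\ne k}q_j\tau_j(\tau_j-\tau_k)$, the maximum being over
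ordered pairs in $\{1,2,3\}$.

\begin{lemma}[Tilting an edge]\label{edge}
If $\epsilon\ge0$ and $\epsilon M\le1$, then for each $l$
\begin{equation}\label{edgeineq}
 r+2\epsilon\gamma_l-\epsilon^2v_lX_l\le\frac{q_l}{m_l}(X-X_l).
\end{equation}
\end{lemma}
\begin{proof}
Give $G_{0j}$, $G_{0k}$ and $G_{jk}$ the coefficients
\[
 \frac{q_j}{m_l}\bigl(1-\epsilon q_k\tau_k(\tau_k-\tau_j)\bigr),\qquad
 \frac{q_k}{m_l}\bigl(1-\epsilon q_j\tau_j(\tau_j-\tau_k)\bigr),\qquad
 \epsilon v_l.
\]
They are nonnegative and sum to one. When $\tau_j=\tau_k$ the last one is
zero, and $G_{jk}$ is not needed. By \eqref{interp} the combination equals
\[
 \bigl[\,a+\epsilon\pi_l(\tau_j-\tau_k)(\xi_j-\xi_k),\ \bar\xi\,\bigr],
 \qquad\bar\xi=\frac{q_j\xi_j+q_k\xi_k}{m_l}=-\frac{q_l}{m_l}\xi_l.
\]
Therefore $\T\le s-2\epsilon\gamma_l+\epsilon^2v_lX_l+\|\bar\xi\|^2$. It remains
to note that
$X=X_l+m_l\|\bar\xi\|^2+q_l\|\xi_l\|^2=X_l+(m_l/q_l)\|\bar\xi\|^2$.
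\end{proof}

Take $\epsilon=0$ in \eqref{edgeineq}, multiply by $m_l^2/q_l$ and sum over
$l$. This is the argument of Zhang's mean lemma~\cite{zhang}, and it yields
\begin{equation}\label{star}
 X\ge r\nu\ge4r,\qquad\text{where }\nu=\sum_l\frac{m_l^2}{q_l}=\sum_l\frac1{q_l}-5.
\end{equation}
With Lemma~\ref{select} we get $4r\le E+s$. In particular $s=0$ would
contradict \eqref{contra}. From now on we rescale the outputs so that $s=1$.
Then
\begin{equation}\label{normal}
 E\ge2,\qquad r>\tfrac{18}{25}E-1\ge\tfrac{11}{25},\qquad 4r\le E+1.
\end{equation}

Inequality \eqref{star} keeps the three weights comparable, and this leaves
room to tilt.

\begin{lemma}\label{room}
Every centered triangle satisfies $M\le(1+X/5)v$.
\end{lemma}
\begin{proof}
Fix $j\ne k$ and put $x=\sqrt{q_j/q_k}$. As a quadratic form in
$(\sqrt{q_j}\tau_j,\sqrt{q_k}\tau_k)$, the expression $q_j\tau_j(\tau_j-\tau_k)$
has largest eigenvalue $(1+\sqrt{1+x^2})/2$. Since $X\ge11\nu/25$, it is enough
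to prove $\sqrt{1+x^2}\le1+22\nu/125$. By Cauchy--Schwarz,
\[
 \nu+5=\frac1{q_l}+\frac{(x+1/x)^2}{m_l}\ge(1+x+1/x)^2.
\]
Using also $\sqrt{1+x^2}\le x+1/(2x)$, we find
\[
 250\Bigl(1+\frac{22\nu}{125}-\sqrt{1+x^2}\Bigr)
 \ge(44x^2-162x+150)+(44x^{-2}-37x^{-1}+12).
\]
The two quadratics have discriminants $-156$ and $-743$, so both are positive.
\end{proof}

\begin{proposition}\label{triangle}
Let $q$ be a centered triangle, and let $\lambda\ge0$ satisfy
$\lambda v\le\dfrac{15X}{7(X+5)}$. Then
\[
 2\lambda\gamma-\lambda^2v\le\frac{X(X-4r)}4.
\]
\end{proposition}
\begin{proof}
We show that for each $l$
\begin{equation}\label{peredge}
 rX_l+2\lambda\gamma_l-\lambda^2v_l\le\frac{q_l}{m_l}\cdot\frac{X^2}4.
\end{equation}
Multiplying by $m_l$ and summing then proves the proposition, by
\eqref{sums}.

Put $y=X_l/X$. We have $y>0$ since $\xi_j\ne\xi_k$, and $y<1$ by
\eqref{edgeineq} with $\epsilon=0$. Set
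\[
 \omega=\frac1{4y(1-y)}\ge1,\qquad
 t=\min\Bigl\{\frac1\omega,\frac{7y}3\Bigr\},\qquad
 \epsilon=\frac{t\lambda}{X_l}\le\frac{7\lambda}{3X}.
\]
Lemma~\ref{room} and the hypothesis on $\lambda$ give $\epsilon M\le1$.
Multiplying \eqref{edgeineq} by $\omega X_l$ gives
\[
 \omega\,(rX_l+2t\lambda\gamma_l-t^2\lambda^2v_l)\le\frac{q_l}{m_l}\cdot\frac{X^2}4.
\]
So \eqref{peredge} will follow from
\begin{equation}\label{form}
 (\omega-1)rX_l-2(1-\omega t)\lambda\gamma_l+(1-\omega t^2)\lambda^2v_l\ge0.
\end{equation}
If $y\ge5/12$, then $t=1/\omega$. The middle term vanishes and the other two
are nonnegative. If $y<5/12$, then $t=7y/3$ and
\[
 \omega-1=\frac{(1-2y)^2}{4y(1-y)},\qquad
 1-\omega t=\frac{5-12y}{12(1-y)},\qquad
 1-\omega t^2=\frac{36-85y}{36(1-y)}\ge\frac{5-12y}{5(1-y)}>0.
\]
As $\gamma_l^2\le v_lX_l$, inequality \eqref{form} holds whenever
$(\omega-1)r(1-\omega t^2)\ge(1-\omega t)^2$. For this it suffices that
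$36r(1-2y)^2\ge5y(5-12y)$. Now $r\ge11/25$, and
\[
 396(1-2y)^2-125y(5-12y)=3084y^2-2209y+396
\]
is positive because its discriminant is $4879681-4885056<0$.
\end{proof}

\section{The scalar certificate}
Proposition~\ref{triangle} improves on $X\ge4r$ when $\gamma$ is large
relative to $v$. When $\gamma$ is small, $X=1+f+2\gamma$ is controlled by $f$
instead. One choice of objective in Lemma~\ref{select} balances the two effects.

\begin{proof}[Proof of the frame bound in Theorem~\ref{main}]
Write
\[
 A=4r-1=\tfrac{19}{25}+\alpha,\qquad\theta=\frac{10+7\alpha}{20}.
\]
By \eqref{normal}, $\alpha>\frac{72}{25}(E-2)\ge0$. Also $A\le E<2+A/2$, so
$A<4$. Since $25(10+7\alpha)\le336A$,
\begin{equation}\label{budget}
 \frac{3(E-2)}A<\frac{25\alpha}{24A}\le\frac{14\alpha}{10+7\alpha}=2-\frac1\theta.
\end{equation}
Apply Lemma~\ref{select} with $(\mu_1,\mu_2,\mu_3)=(3/A-1/2,\,1/\theta,\,1/2)$.
Substituting $X=1+f+2\gamma$ and using \eqref{budget}, we obtain a centered
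triangle with
\[
 \frac{3f}A+\frac v\theta+\gamma\le\frac{3(E-2)}A+\frac1\theta+1<3.
\]
Put $\phi=1-f/A\le1$. The last display and \eqref{star} become
\[
 0\le v<\theta(3\phi-\gamma),\qquad X-4r=2\gamma-A\phi\ge0.
\]
Thus $A\phi\le2\gamma<6\phi$, which forces $\phi>0$. Define
\[
 g=\gamma/\phi\in[A/2,3),\qquad V=\theta(3-g)>0,\qquad Y=1+2g\ge4r.
\]
Then $v\le\phi V$ and $X=4r(1-\phi)+\phi Y$, so $\phi Y\le X\le Y$.

Consider any $z$ with
\begin{equation}\label{zrange}
 0\le z\le\frac{15Y}{7(Y+5)},
\end{equation}
and take $\lambda=z/V$. We have $\lambda v\le\phi z\le15X/(7(X+5))$, so
Proposition~\ref{triangle} applies:
\[
 \frac{\phi\,z(2g-z)}V\le2\lambda\gamma-\lambda^2v
 \le\frac{X(X-4r)}4\le\frac{\phi\,Y(2g-A)}4.
\]
To eliminate $\alpha$, put $b=2g-\frac{19}{25}$ and $h=\max\{g-1,0\}$. Since
$\frac7{10}b-1\le\frac75h$,
\[
 2\theta(2g-A)=\bigl(1+\tfrac7{10}\alpha\bigr)(b-\alpha)
 \le b+\tfrac75h\alpha-\tfrac7{10}\alpha^2\le b+\tfrac7{10}h^2.
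\]
Every $z$ satisfying \eqref{zrange} therefore obeys
\begin{equation}\label{scalar}
 16z(2g-z)\le2(3-g)(1+2g)\bigl(2g-\tfrac{19}{25}+\tfrac7{10}h^2\bigr).
\end{equation}

Suppose $g\le1$. Then $Y\le3$, so $z=Y/4$ satisfies \eqref{zrange}. After
division by $Y$, the left side of \eqref{scalar} minus the right side is
\[
 6g-1-2(3-g)\bigl(2g-\tfrac{19}{25}\bigr)
 =4\bigl(g-\tfrac{47}{50}\bigr)^2+\tfrac{16}{625}>0,
\]
a contradiction.

Suppose $1<g<3$. Then $3<Y<7$, and $z=(Y+3)/8$ satisfies \eqref{zrange}
because
\[
 120Y-7(Y+3)(Y+5)=(7-Y)(7Y-15)>0.
\]
With $g=1+h$, the left side of \eqref{scalar} minus the right side is
\begin{align*}
 &(3+h)(5+7h)-2(2-h)(3+2h)\bigl(\tfrac{31}{25}+2h+\tfrac7{10}h^2\bigr)\\
 &\qquad=\tfrac1{25}\bigl(3-12h-11h^2+165h^3+70h^4\bigr)\\
 &\qquad=\tfrac1{25}\bigl(3(1-5h)^2+h(18-86h+165h^2)+70h^4\bigr).
\end{align*}
This is positive, since $h>0$ and $86^2<4\cdot18\cdot165$. Both cases are
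impossible, so \eqref{contra} is false.
\end{proof}

\section{Equal residual norms}
We first describe the hull of three atoms whose inputs span $\R^2$. Put
\[
 d_1=\det(u_2,u_3),\quad d_2=\det(u_3,u_1),\quad d_3=\det(u_1,u_2),
 \qquad\rho=\sum_id_iw_i,
\]
so that $\sum_id_iu_i=0$. The pair omitting $i$ has an interpolator exactly
when $d_i\ne0$, and its residual at atom $i$ is then $\rho/d_i$. If a hull
point $G$ gives this interpolator the coefficient $\beta_i$, it follows that
\begin{equation}\label{residual}
 w_i-Gu_i=\beta_i\rho/d_i\quad(d_i\ne0),\qquad w_i-Gu_i=0\quad(d_i=0).
\end{equation}

The good triples will be directed triangles for the skew-symmetric kernel
\[
 K_{ij}=\det(u_i,u_j)\,(w_i^\top w_j-u_i^\top u_j).
\]
The last two identities of \eqref{frame} show that it is balanced:
\begin{equation}\label{balance}
 \sum_jp_jK_{ij}=\det(u_i,0)-\det(u_i,u_i)=0\qquad\text{for every }i.
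\end{equation}

\begin{lemma}\label{cycle}
Let atoms $1,2,3$ have distinct directions and satisfy $\|w_i\|=\|u_i\|$.
Suppose $K_{12},K_{23},K_{31}\ge0$. If all three vanish, the atoms have a
common interpolator. Otherwise their hull contains a matrix with
$\|G\|_F\le1$.
\end{lemma}
\begin{proof}
The symmetric matrix $\Gamma_{ij}=d_id_j(w_i^\top w_j-u_i^\top u_j)$ has zero
diagonal. Its row sums are $d_iw_i^\top\rho$, and all its entries add up to
$\|\rho\|^2$. We have $\Gamma_{12}=d_1d_2d_3K_{12}/d_3^2$, and similarly after
cyclic shifts. If the three values of $K$ vanish, then $\rho=0$ and
\eqref{residual} gives a common interpolator.

Otherwise $\Gamma\ne0$ and its nonzero entries have one sign. Their sum is
$\|\rho\|^2$, so that sign is positive and $\rho\ne0$. Hence the numbers
$\beta_i=d_iw_i^\top\rho/\|\rho\|^2$ are convex coefficients. For the
corresponding $G$, \eqref{residual} says that $Gu_i$ is the orthogonal
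projection of $w_i$ onto $\rho^\perp$. So $G$ has rank at most one, and it
suffices to bound its operator norm.

Suppose $\|Gx\|>\|x\|$, and write $x=\sum_ic_id_iu_i$. With
$\mathbf1=(1,1,1)^\top$, every real $t$ gives
\[
 (c+t\mathbf1)^\top\Gamma(c+t\mathbf1)
 =\Bigl\|\sum_ic_id_iw_i+t\rho\Bigr\|^2-\|x\|^2\ge\|Gx\|^2-\|x\|^2>0.
\]
Also $\mathbf1^\top\Gamma\mathbf1>0$, and $c$ is not a multiple of $\mathbf1$
because $x\ne0$. Thus $\Gamma$ is positive definite on a plane and has two
positive eigenvalues. Its trace is zero, so $\det\Gamma<0$. This contradicts
$\det\Gamma=2\Gamma_{12}\Gamma_{23}\Gamma_{31}\ge0$.
\end{proof}

Bondy~\cite{bondy} showed that a strongly connected multipartite tournament
with at least three parts contains a directed triangle. We need the following
variant, which allows ties.

\begin{lemma}\label{tournament}
Let a finite set be partitioned into at least three nonempty classes. Let
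$K\ne0$ be a skew-symmetric matrix on it that vanishes within each class, and
suppose $Kp=0$ for a vector $p$ with positive entries. Then some $i,j,k$ in
distinct classes satisfy $K_{ij}>0$, $K_{jk}\ge0$ and $K_{ki}\ge0$.
\end{lemma}
\begin{proof}
Draw an arc $i\to j$ if $i,j$ lie in different classes and $K_{ij}\ge0$. Call
it strict, and write $i\Rightarrow j$, if $K_{ij}>0$. Every set $S$ satisfies
$\sum_{i\in S,\,j\notin S}p_ip_jK_{ij}=0$. So a strict arc leaves $S$ if and
only if a strict arc enters $S$. Apply this to the set reachable by strict
arcs from the head of a given strict arc. It shows that each strict arc lies
on a directed cycle.

Assume that the conclusion fails. Then we have the following rule:
\begin{equation}\label{rule}
 \text{if $i\to j\to k$, one arc is strict, and $i,k$ lie in different
 classes, then $i\Rightarrow k$.}
\end{equation}
Let $Z$ be a shortest directed cycle containing a strict arc. Its length is at
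least four. Suppose two nonconsecutive vertices of $Z$ lie in different
classes. The chord between them is either strict or present in both
directions. In either case it closes a shorter cycle containing a strict arc.
Hence nonconsecutive vertices share a class. This is impossible for length at
least five, where the third and fourth vertices would both share the class of
the first. So $Z$ has length four and alternates between two classes $P,Q$.

Let $c\notin P\cup Q$. By \eqref{rule} and the strict arc of $Z$, the entries
$K_{cz}$ with $z\in Z$ are not all zero. Propagating \eqref{rule} around $Z$
shows that they are all positive or all negative. After replacing $K$ by $-K$
and reversing $Z$ if necessary, the set
\[
 S_0=\{c\notin P\cup Q:\ c\Rightarrow z\text{ for all }z\in Z\}
\]
is nonempty. Let $S_1$ consist of the vertices of $P\cup Q$ with a strict arc
into $S_0$, and put $S=S_0\cup S_1$. Then $S$ is disjoint from $Z$. By
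\eqref{rule}, every vertex of $S$ has a strict arc into $Z$.

Now let $i\Rightarrow j$ with $j\in S$. If $i\notin P\cup Q$, then
\eqref{rule} gives a strict arc from $i$ into $Z$, so $i\in S_0$. If
$i\in P\cup Q$, then $i$ has a strict arc into $S_0$, directly or by
\eqref{rule}, so $i\in S_1$. Thus strict arcs leave $S$ and none enters it,
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{equal}]
The case $E=0$ is trivial. Otherwise rescale to $E=2$, so that
$\|w_i\|=\|u_i\|$.

Suppose there are at least three directions. If $K=0$, then by
Lemma~\ref{cycle} any three atoms of distinct directions have a common
interpolator. Fix such a triple, with interpolator $G$. Any other atom is
parallel to at most one of the three, so $G$ interpolates it too. Then
\eqref{frame} gives $G=\sum_ip_iw_iu_i^\top=0$, contrary to $E=2$. So $K\ne0$.
By \eqref{balance}, Lemma~\ref{tournament} applies with the directions as
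classes. Lemma~\ref{cycle} then gives $\T\le1=E/2$.

The case of two directions is contained in~\cite{zhang}; here is the short
argument for equal norms. By \eqref{frame} the directions are orthogonal.
After a rotation and sign changes $(u_i,w_i)\mapsto(-u_i,-w_i)$, every input is
$\sqrt2e_1$ or $\sqrt2e_2$. The unit vectors $w_i/\sqrt2$ over $e_2$ have
weighted mean zero. By Carath\'eodory's theorem at most three of them contain
zero in their convex hull, so two of them make an angle of at least $2\pi/3$.
Their midpoint has norm at most $1/2$. Adding any atom over $e_1$ gives
$\T\le1+1/4=5E/8$. Equality holds for Zhang's frame, which has an equilateral
triangle over each direction.

For sharpness of $E/2$, take four atoms of weight $1/4$, with $w=u$ at
$u=\sqrt2e_1,\sqrt2e_2$ and $w=-u$ at $u=e_1\pm e_2$. This is a frame with
$E=2$. In any triple, two atoms have $w=\sigma u$ for the same sign $\sigma$.
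If $n$ is a unit vector orthogonal to the third input, then
$n^\top w=\sigma n^\top u$ on all three atoms. Every $G$ in their hull thus
satisfies $n^\top G=\sigma n^\top$, and $\|G\|_F^2\ge1$.
\end{proof}

\section{Return to regression}
The passage from frames to datasets is that of \cite{zhang,volkov}. We include
it to complete the proof of Theorem~\ref{main}. Let $W^\circ$ be the
least-norm minimizer of $L_D$ and put $\eta_i=y_i-W^\circ x_i$, so that
$\sum_i\eta_ix_i^\top=0$.

First let $\Sigma=\sum_ix_ix_i^\top$ be invertible. For $x_i\ne0$ define
\[
 p_i=\tfrac12x_i^\top\Sigma^{-1}x_i,\qquad
 u_i=\Sigma^{-1/2}x_i/\sqrt{p_i},\qquad w_i=\eta_i/\sqrt{p_i}.
\]
This is a residual frame with $E\le NL_D^*$. For $W=W^\circ+G\Sigma^{-1/2}$,
\[
 L_D(W)=L_D^*+\|G\|_F^2/N,\qquad \|Wx_i-y_i\|^2=p_i\|Gu_i-w_i\|^2.
\]
Consider a hull point $G$ as in \eqref{residual}, with $\beta_i>0$ whenever
$d_i\ne0$. Set $q_i=d_i^2/\beta_i$ if $d_i\ne0$, and $q_i=1$ otherwise. Then
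\[
 \sum_iq_i(w_i-Gu_i)u_i^\top=\rho\sum_id_iu_i^\top=0.
\]
The three inputs span $\R^2$, so $G$ is the unique minimizer of
$\sum_iq_i\|Gu_i-w_i\|^2$. The weights $c_i\propto q_i/p_i$ therefore select the
corresponding $W$. Such points $G$ are dense in the hull. The hull of an
independent pair is a single interpolator, which any positive weights on the
pair select. By continuity of $L_D$,
\[
 \inf_{|\supp c|\le3}L_D(\widehat W_c)\le L_D^*+\T/N\le\tfrac{43}{25}L_D^*.
\]
This includes the case $L_D^*=0$.

If the inputs span a line, the matrices $\eta_ix_i^\top$ with $x_i\ne0$ lie in
a plane and sum to zero. Carath\'eodory's theorem gives a probability vector
$c$ on at most three of these indices with $\sum_ic_i\eta_ix_i^\top=0$. The
selected and full objectives then have the same minimizers, so
$\widehat W_c=W^\circ$. If all inputs vanish, $L_D$ is constant. The ratio is
one in both cases, and hence $\Fw\le43/25$. The lower bound $\Fw\ge13/8$ in
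Theorem~\ref{main} is Zhang's~\cite{zhang}.

\section*{Use of AI}
Claude, an AI model made by Anthropic, found the arguments and wrote the text.
No step relies on a numerical search, and the proofs have not been
machine-checked.

\end{document}
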